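\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uH}{\underline{H}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Well-Posedness and Exponential Approximation Rates for\\ Deep Calibration of the Rough Bergomi Model}
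\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that nine out-of-the-money put prices with one common maturity determine all four parameters of the rough Bergomi model, including the Hurst index. This holds for every maturity and almost every choice of strikes, and the parameters depend on the prices in a Lipschitz way on compact parameter sets. We then show that both the pricing function and the inverse map from prices to parameters can be approximated uniformly up to an error $\eps$ by deep neural networks (DNNs), of size $O(\log^9(1/\eps))$ and $O(\log^7(1/\eps))$ respectively. The inverse network is stable under arbitrary perturbations of the quotes. The volatility is not truncated, and the exponents do not depend on the Hurst index. These results rest on a regularity theorem: prices are real analytic in the variance level, volatility of volatility, correlation and maturity, quasi-analytic in the Hurst index, and analytic in the strike away from the money. At the money, analyticity fails already for zero correlation.
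\end{abstract}

{\small\textbf{\textit{Keywords:}} deep neural network, rough volatility, calibration, identifiability, Lipschitz stability, expression rate, quasi-analytic function}

{\small\textbf{\textit{MSC2020 classification:}} 91G60, 68T07, 60G22, 26E10}

\section{Introduction}

This paper studies the two maps on which deep calibration of the rough Bergomi (rBergomi) model \cite{BFG} relies: the pricing function, which sends model parameters to option prices, and its inverse. We show that the inverse exists and is stable, and that both maps admit DNN approximations whose size is polylogarithmic in the reciprocal of the accuracy.

Neural networks enter calibration in two ways. The direct method of Hernandez \cite{Hernandez} learns the map from quotes to parameters. The two-step method \cite{BHMST,HMT} learns the pricing function and passes it to a least squares solver. Each leaves a basic question open. For the direct method, the lack of control on the inverse map is singled out in \cite[Section 3.1]{BHMST} as the main drawback. Indeed, we are not aware of a proof that any finite set of European option prices determines the rBergomi parameters. For the two-step method, very small networks suffice in practice, and the available theory does not account for this.

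The closest earlier work is that of Biagini, Gonon and Walter \cite{BGW}. Besides results for high-dimensional Markovian models, they approximate the pricing function of an rBergomi model with truncated volatility, in an $L^2$ sense and for a general class of payoffs. Their networks have size $O(\eps^{-\mathfrak q})$ with $\mathfrak q\ge 12+8/\uH$, where $\uH$ is the smallest Hurst index allowed. The construction emulates a Monte Carlo Euler scheme, which limits it to algebraic rates, and the inverse problem is not treated.

To describe our results, let $U(\theta,T,k)$ be the price of a put with maturity $T$ and log-strike $k$ in the untruncated model with parameters $\theta=(\nu,\eta,\rho,H)$, where $|\rho|<1$. Theorem \ref{ThmReg} shows that on compact sets
\[
|k|^{\alpha_k}\,|\partial^\alpha U|\le C^{|\alpha|+1}\,\alpha!\,\log^{\alpha_H}(e+\alpha_H)
\]
for every multi-index $\alpha$. Here $\alpha_k$ and $\alpha_H$ count the derivatives in $k$ and $H$. Theorem \ref{ThmStab} shows that for every $T>0$ and almost every $(k_1,\dots,k_9)\in(-\infty,0)^9$ the map $F(\theta)=(U(\theta,T,k_i))_{i\le9}$ is injective, with
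\[
\|\theta-\theta'\|\le C\,\|F(\theta)-F(\theta')\|
\]
on compact sets. In particular, no term structure is needed to identify $H$. Theorem \ref{ThmPrice} gives a DNN of size $O(\log^9(1/\eps))$ that approximates $U$ uniformly up to $\eps$. Theorem \ref{ThmInv} gives a DNN $\Xi_\eps$ of size $O(\log^7(1/\eps))$ such that
\[
\|\Xi_\eps(y)-\theta\|\le C\,\|y-F(\theta)\|+\eps
\]
for all $\theta$ in a compact box and all vectors of quotes $y$, whether or not the model can produce them.

Exponential approximation rates for parametric option prices are known when the characteristic function is tractable, see \cite{GGMM} for Chebyshev interpolation and \cite{GS} for DNNs in L\'evy models. For functionals of fractional Brownian motion, the results on the dependence on $H$ surveyed in \cite{KNP} concern continuity, Lipschitz bounds and differentiability. The known ways of recovering $H$ from option prices use short-maturity limits \cite{ALV,Fukasawa,ABSV}. In the rBergomi model there is no explicit transform, and the laws of the volatility paths for different $(\eta,H)$ are mutually singular, so these parameters cannot be changed by a change of measure alone. We therefore use F\"ollmer's drift \cite{Follmer,Lehec} to split the Brownian motion, in an adapted way, into a bounded part and a Cameron--Martin part. This is an adapted counterpart of the splitting given by Borell's inequality \cite{Borell}. A complex change of parameters is then applied pathwise to the first part and absorbed by a Girsanov weight on the second. For identifiability we show that the four parameters appear at four different orders in the high moments of the left tail of the log-price.

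The remaining tools are known. The count $9=2\cdot4+1$ comes from the Whitney-type argument of Sontag \cite{Sontag}; see \cite{AS} for Lipschitz stability from finitely many measurements in general inverse problems. Our networks are built from the approximate product of Yarotsky \cite{Yarotsky}, with polynomial emulation and geometric meshes as in \cite{OPS,OSZ}. Noise-robust networks for inverse maps are studied in \cite{LP}. We obtain a polylogarithmic size by unrolling a fixed point iteration around the pricing network.

We proceed as follows. Section \ref{SecReg} establishes the regularity of the pricing function. Section \ref{SecId} proves identifiability and stability. Section \ref{SecDNN} constructs the two networks. The Appendix collects our conventions on DNNs and two deferred proofs.

\section{Regularity of the rough Bergomi Pricing Function}\label{SecReg}

Let $B$ and $B^\perp$ be independent Brownian motions on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\Q)$ and let $W=\rho B+\sqrt{1-\rho^2}B^\perp$. As in \cite{BGW}, the forward variance curve is flat. The asset price and its variance are given by
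\begin{equation}\label{Model}
\begin{cases}
\dd X_t=\sqrt{V_t}\,X_t\dd W_t,\quad X_0=1,\\[1mm]
V_t=\nu\exp\big(\eta Y_t-\tfrac12\eta^2t^{2H}\big),\quad Y_t=\sqrt{2H}\int_0^t(t-s)^{H-1/2}\dd B_s,
\end{cases}
\end{equation}
where
\[
\theta=(\nu,\eta,\rho,H)\in\Theta:=(0,\infty)^2\times(-1,1)\times(0,1/2).
\]
The pricing function is
\[
U(\theta,T,k):=\E[(e^k-X_T)^+],\qquad T>0,\ k\in\R .
\]
Other spot prices are covered by homogeneity. For $\rho\le0$ the process $X$ is a martingale \cite{Gassiat}, so calls are covered by put-call parity.

It is convenient to rescale time to $[0,1]$. We set $w:=\nu T$, $\gamma:=\eta T^H$ and
\begin{equation}\label{Scaled}
\sigma_t:=\sqrt w\exp\Big(\frac\gamma2Y_t-\frac{\gamma^2}4t^{2H}\Big),\qquad M_t:=\int_0^t\sigma_s\dd W_s,\qquad Q_t:=\int_0^t\sigma_s^2\dd s .
\end{equation}
By Brownian scaling, $\log X_T$ has the law of $M_1-Q_1/2$. For a real or complex process $a$ we write $\mathcal E_t(a):=\exp(\int_0^ta_s\dd B_s-\frac12\int_0^ta_s^2\dd s)$. The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

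\subsection{An adapted decomposition of the Brownian motion}

For $\beta\in(0,1/2)$ let $C_0^\beta$ be the space of $\beta$-H\"older functions on $[0,1]$ that vanish at $0$.

\begin{lemma}\label{LemFollmer}
Let $\beta\in(0,1/2)$. There are a constant $r_\beta$ and a filtered probability space carrying a Brownian motion $B$ and progressively measurable processes $Z,u$ such that almost surely
\[
B_t=Z_t+\int_0^tu_s\dd s,\qquad \|Z\|_{C_0^\beta}\le r_\beta,
\]
and such that $\E[\exp(\frac18\int_0^1u_s^2\dd s)]\le\sqrt2$.
\end{lemma}

\begin{proof}
Let $Z$ be the coordinate process under the Wiener measure $\mathbb W$. Choose $r_\beta$ such that $A:=\{\|Z\|_{C_0^\beta}\le r_\beta\}$ has $\mathbb W(A)\ge1/2$, and let $\Q:=\mathbb W(\,\cdot\mid A)$. The density process $h$ satisfies $h\le2$ and has a representation $h=1+\int\phi\dd Z$. It is strictly positive $\Q$-almost surely. Put $u:=-\phi/h$. By Girsanov's theorem for absolutely continuous measures \cite[Chapter VIII, \S1]{RY}, $B:=Z+\int u\dd s$ is a $\Q$-Brownian motion. It\^o's formula gives $\dd\log h=-u\dd B+\frac12u^2\dd t$. Hence
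\[
\exp\Big(\frac18\int_0^1u_s^2\dd s\Big)=h_1^{1/2}\,\mathcal E_1(u/2)\le\sqrt2\,\mathcal E_1(u/2),
\]
and $\mathcal E(u/2)$ is a supermartingale.
\end{proof}

\subsection{Complex perturbation of the Volterra process}

For the rest of this section we fix a compact set $\mathcal K\subset\Theta\times(0,\infty)\times\R$. Let $\uH$ be the minimum of $H$ on $\mathcal K$ and let $\beta:=1/2-\uH/4$. Prices depend only on the law of the model. We may therefore work on the product of the space from Lemma \ref{LemFollmer} with a Wiener space carrying $B^\perp$.

Let $(\theta_0,T_0,k_0)\in\mathcal K$. We write the log-strike as $k=\lambda k_0$ and consider complex parameters $\zeta=(\nu,\eta,\rho,H,T,\lambda)$ near $\zeta_0:=(\theta_0,T_0,1)$. For small $\delta>0$ and $L\in\N$ put
\[
\Lambda:=(L/\delta^2)^{1/\uH}.
\]
Let $\D_L\subset\mathbb C^6$ be the open polydisc with centre $\zeta_0$, radius $\delta/\log\Lambda$ in the variable $H$, and radius $\delta$ in the other five variables. Up to and including Proposition \ref{PropHol}, \emph{all constants depend only on $\mathcal K$}, and $\delta$ is smaller than such a constant. In particular $\Lambda\ge e$. The quantities $w$, $\gamma$ and
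\[
b:=\gamma\sqrt{2H}\,\Gamma(H+1/2)
\]
are holomorphic on $\D_L$ and differ from their values $w_0,\gamma_0,b_0$ at $\zeta_0$ by factors $1+O(\delta)$.

Let $I^af(t):=\Gamma(a)^{-1}\int_0^t(t-s)^{a-1}f(s)\dd s$ be the Riemann--Liouville integral. For $f\in C_0^\beta$ define
\[
J^Hf(t):=\frac1{\Gamma(H+\frac12)}\Big(t^{H-1/2}f(t)+\big(H-\tfrac12\big)\int_0^t(t-s)^{H-3/2}\big(f(s)-f(t)\big)\dd s\Big).
\]
If $|H-H_0|\le\uH/2$, then $\Re H+\beta\ge1/2+\uH/4$. So on this disc $H\mapsto J^H$ is a bounded holomorphic family of operators from $C_0^\beta$ to $C[0,1]$. Integration by parts shows that $J^H(\int_0^\cdot f\dd s)=I^{H+1/2}f$ for $f\in L^2(0,1)$, and that $\gamma Y=bJ^HB$ for real parameters.

The next lemma provides a causal operator close to the identity which almost undoes a change of $(b,H)$ on the Cameron--Martin space. The exact choice $(b_0/b)I^{H_0-H}$ is not close to the identity, so we modify it at frequencies above $\Lambda$.

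\begin{lemma}\label{LemOp}
For $\zeta\in\D_L$ let
\[
\mathcal T_\zeta:=\frac{b_0}b\,\Lambda^{H-H_0}\sum_{n\ge0}\binom{H_0-H}n\Lambda^nI^n ,
\]
where $I^0$ is the identity. Then for all $f\in L^2(0,1)$
\[
\|f-\mathcal T_\zeta f\|_{L^2}\le C\delta\|f\|_{L^2},\qquad
\big\|bI^{H+1/2}\mathcal T_\zeta f-b_0I^{H_0+1/2}f\big\|_\infty\le C\delta L^{-1/2}\|f\|_{L^2}.
\]
\end{lemma}

\begin{proof}
The operator $\mathcal T_\zeta$ is a multiple of the identity plus a convolution with a continuous kernel, and it depends holomorphically on $\zeta$. We extend $f$ by zero to $(0,\infty)$ and take Laplace transforms. Since $I^a$ has the symbol $p^{-a}$, the symbol of $\mathcal T_\zeta$ is
\[
m(p)=\frac{b_0}b\big(\Lambda^{-1}+p^{-1}\big)^{H_0-H}.
\]
For $\Re p\ge1$ the base has real part at least $\Lambda^{-1}$ and modulus at most $2$. Its logarithm is thus bounded by $3\log\Lambda$, and $|m(p)-1|\le C\delta$ on this half-plane. The Paley--Wiener and Plancherel theorems give the first bound.

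The operator in the second bound has the symbol
\[
\tilde m(p)=b_0\,p^{-H_0-1/2}\big((1+p/\Lambda)^{H_0-H}-1\big).
\]
For $\Re y\ge0$ and $|a|\le\uH/2$ we have $|(1+y)^a-1|\le C|y|^{\uH/2}$, as one sees by treating $|y|\le1$ and $|y|>1$ separately. Hence
\[
|\tilde m(p)|\le C\Lambda^{-\uH/2}|p|^{-1/2-\uH/2}=C\delta L^{-1/2}|p|^{-1/2-\uH/2},\qquad \Re p\ge1.
\]
The right-hand side is square integrable on the line $\Re p=1$. Laplace inversion on this line and the Cauchy--Schwarz inequality give the second bound.
\end{proof}

Let $\tau:=\inf\{t:\int_0^tu_s^2\dd s\ge L\}\wedge1$. For $\zeta\in\D_L$ we define the progressively measurable processes
\[
g^\zeta:=\mathbf 1_{[0,\tau]}(u-\mathcal T_\zeta u),\qquad B^\zeta:=B-\int_0^\cdot g^\zeta_s\dd s,\qquad
\sigma^\zeta_t:=\sqrt w\exp\Big(\frac b2J^HB^\zeta(t)-\frac{\gamma^2}4t^{2H}\Big).
\]
At $\zeta_0$ we have $g^{\zeta_0}=0$, and $\sigma^0:=\sigma^{\zeta_0}$ is positive.

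\begin{lemma}\label{LemVol}
Almost surely, for all $\zeta\in\D_L$,
\[
\int_0^1|g^\zeta_t|^2\dd t\le C\delta^2L\qquad\text{and}\qquad\sup_{t\le\tau}\big|\sigma^\zeta_t/\sigma^0_t-1\big|\le C\delta .
\]
\end{lemma}

\begin{proof}
All operators involved are causal. On $[0,\tau]$ we may therefore replace $u$ by $u\mathbf 1_{[0,\tau]}$, whose $L^2$-norm is at most $\sqrt L$. The first claim then follows from Lemma \ref{LemOp}. On $[0,\tau]$ we have $B^\zeta=Z+\int_0^\cdot\mathcal T_\zeta u\dd s$, and so
\begin{align*}
2\log\frac{\sigma^\zeta_t}{\sigma^0_t}={}&\log\frac w{w_0}-\frac12\big(\gamma^2t^{2H}-\gamma_0^2t^{2H_0}\big)+\big(bJ^H-b_0J^{H_0}\big)Z(t)\\
&+\big(bI^{H+1/2}\mathcal T_\zeta-b_0I^{H_0+1/2}\big)u(t).
\end{align*}
The first two terms are $O(\delta)$. The third is $O(\delta)$ because $\|Z\|_{C_0^\beta}\le r_\beta$, and the fourth is $O(\delta)$ by Lemma \ref{LemOp}.
\end{proof}

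\subsection{Holomorphic approximation of the pricing function}

\begin{proposition}\label{PropHol}
For every $L\in\N$ there is a holomorphic function $U_L$ on $\D_L$ such that
\begin{enumerate}
\item[(i)] $|U_L(\zeta)|\le Ce^{C\delta^2L}$ for all $\zeta\in\D_L$,
\item[(ii)] $|U_L(\zeta)-U(\theta,T,\lambda k_0)|\le Ce^{-L/32}$ for all real $\zeta=(\theta,T,\lambda)\in\D_L$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\xi\in\R$ let $z:=\frac12+i\xi/\lambda$ and $a:=g^\zeta+z\rho\sigma^\zeta$. We set
\begin{align}
\Psi(\zeta,\xi)&:=\E\Big[\mathcal E_\tau(a)\exp\Big(\frac{z^2-z}2\int_0^\tau(\sigma^\zeta_t)^2\dd t\Big)\Big],\nonumber\\
U_L(\zeta)&:=e^{\lambda k_0}-\frac{e^{\lambda k_0/2}}{2\pi}\int_\R e^{-i\xi k_0}\,\Psi(\zeta,\xi)\,\frac{\lambda\dd\xi}{\xi^2+\lambda^2/4}.\label{DefUL}
\end{align}
On $[0,\tau]$ we have $|J^{H_0}B|\le C(1+\sqrt L)$, so $\sigma^0$ is bounded there by a deterministic constant. By Lemma \ref{LemVol}, $g^\zeta$ and $\sigma^\zeta\mathbf 1_{[0,\tau]}$ are bounded holomorphic functions of $\zeta$ with values in $L^\infty(\Omega;L^2(0,1))$. Stochastic integrals of integrands from a bounded subset of this space have uniformly bounded exponential moments of every order. Hence $\Psi$ is holomorphic in $\zeta$ and continuous in $\xi$.

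\textit{Step One: proof of (i).} We have $|\mathcal E_\tau(a)|=\mathcal E_\tau(\Re a)\exp(\frac12\int_0^\tau(\Im a_t)^2\dd t)$. Therefore
\begin{equation}\label{PsiBound}
|\Psi(\zeta,\xi)|\le\E\Big[\mathcal E_\tau(\Re a)\exp\Big(\frac12\int_0^\tau\Big(|a_t|^2+\Re\big((z^2-z)(\sigma^\zeta_t)^2\big)\Big)\dd t\Big)\Big].
\end{equation}
Note that $z^2-z=-(\xi^2/\lambda^2+1/4)$. Thus $|z|^2$ and $z-z^2$ are both equal to $(\xi^2+1/4)(1+O(\delta))$, uniformly in $\xi$. Choose $r>0$ such that $(1+r)\max_{\mathcal K}\rho^2<1$. By Lemma \ref{LemVol}, the integrand in the exponent of \eqref{PsiBound} is at most
\[
(1+r^{-1})|g_t^\zeta|^2+\big((1+r)\rho_0^2-1+C\delta\big)\big(\xi^2+\tfrac14\big)(\sigma_t^0)^2\le(1+r^{-1})|g_t^\zeta|^2
\]
for small $\delta$. This gives $|\Psi(\zeta,\xi)|\le e^{C\delta^2L}$ for all $\xi$. So $U_L$ is holomorphic and satisfies (i).

\textit{Step Two: proof of (ii).} Let $\zeta$ be real and $k=\lambda k_0$. By Lemma \ref{LemVol} and Novikov's criterion, $\dd\Q^\zeta:=\mathcal E_1(g^\zeta)\dd\Q$ is a probability measure under which $(B^\zeta,B^\perp)$ is a Brownian motion. The process $\sigma^\zeta$ is the volatility \eqref{Scaled} driven by $B^\zeta$. Let $M^\zeta,Q^\zeta$ be the corresponding integrals and $X^\zeta:=\exp(M^\zeta-Q^\zeta/2)$. Integrating out $B^\perp$ and inserting $\dd B^\zeta=\dd B-g^\zeta\dd t$, we find
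\[
\E^{\Q^\zeta}\big[(X^\zeta_\tau)^z\big]=\E\Big[\mathcal E_\tau(g^\zeta)\exp\Big(z\rho\int_0^\tau\sigma_t^\zeta\dd B_t^\zeta+\frac{z^2(1-\rho^2)-z}2\,Q^\zeta_\tau\Big)\Big]=\Psi(\zeta,\xi).
\]
Fourier inversion of $y\mapsto e^{-|y|/2}$ gives the identity behind Lewis' formula \cite{Lewis},
\begin{equation}\label{LewisFormula}
(e^k-x)^+=e^k-\frac{e^{k/2}}{2\pi}\int_\R e^{-i\xi k}\,x^{1/2+i\xi}\,\frac{\dd\xi}{\xi^2+1/4},\qquad x>0.
\end{equation}
Replacing $\xi$ by $\xi/\lambda$ and comparing with \eqref{DefUL} shows that $U_L(\zeta)=\E^{\Q^\zeta}[(e^k-X^\zeta_\tau)^+]$. On the other hand $U(\theta,T,k)=\E^{\Q^\zeta}[(e^k-X^\zeta_1)^+]$. By Lemmas \ref{LemFollmer} and \ref{LemVol}, the difference is at most
\[
e^k\,\Q^\zeta(\tau<1)\le e^k\,\E[\mathcal E_1(g^\zeta)^2]^{1/2}\,\Q(\tau<1)^{1/2}\le Ce^{C\delta^2L}e^{-L/16}.
\]
This proves (ii) for small $\delta$.
\end{proof}

\begin{theorem}\label{ThmReg}
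The function $U$ is smooth on $\Theta\times(0,\infty)\times(\R\setminus\{0\})$, and $U(\cdot,\cdot,0)$ is smooth on $\Theta\times(0,\infty)$. For every compact set $\mathcal K\subset\Theta\times(0,\infty)\times\R$ there is a constant $C$ such that on $\mathcal K$
\begin{equation}\label{DerBound}
|k|^{\alpha_k}\,|\partial^\alpha U(\theta,T,k)|\le C^{|\alpha|+1}\,\alpha!\,\log^{\alpha_H}(e+\alpha_H)
\end{equation}
for all $\alpha=(\alpha_\nu,\alpha_\eta,\alpha_\rho,\alpha_H,\alpha_T,\alpha_k)\in\N_0^6$. At $k=0$ this is asserted for $\alpha_k=0$, with $|k|^0=1$.
\end{theorem}

\begin{proof}
Let $f_1:=U_1$ and $f_L:=U_L-U_{L-1}$ on $\D_L$ for $L\ge2$. By Proposition \ref{PropHol}, $|f_L|\le Ce^{C\delta^2L}$ on $\D_L$ and $|f_L|\le Ce^{-L/32}$ at its real points.

We use the two-constants theorem \cite[Section 4.3]{Ransford} in the following form. There is an absolute constant $\kappa\in(0,1)$ such that a holomorphic function on the unit disc, bounded by $A$ there and by $a\le A$ on $(-1,1)$, is bounded by $a^\kappa A^{1-\kappa}$ on the disc of radius $1/2$. Applying this to one variable at a time, we obtain $|f_L|\le C\exp((C\delta^2-\kappa^6/32)L)$ on the concentric polydisc $\frac12\D_L$ with halved radii. We now fix $\delta$ so small that this is at most $Ce^{-cL}$. Cauchy's estimates give
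\begin{equation}\label{Cauchy}
|\partial^\alpha f_L|\le C^{|\alpha|+1}\,\alpha!\,\log^{\alpha_H}(e+L)\,e^{-cL}\qquad\text{on }\tfrac14\D_L.
\end{equation}
For $n\ge1$ we have $\log^n(e+L)\le\log^n(e+n)(1+L/n)^n\le C^n\log^n(e+n)e^{cL/2}$. Consequently the numbers $a_\alpha:=\sum_L\partial^\alpha f_L(\zeta_0)$ are bounded by the right-hand side of \eqref{DerBound}.

The polydiscs shrink as $L$ grows, so we still have to identify the $a_\alpha$ as derivatives of $U$. Let $n\in\N$ and let $\zeta$ be real with $d:=\|\zeta-\zeta_0\|>0$ small. Then $\zeta\in\frac14\D_{L_*}$ for $L_*:=\lceil1/d\rceil$, and $U(\theta,T,\lambda k_0)=\sum_{L\le L_*}f_L(\zeta)+O(e^{-L_*/32})$. We expand each $f_L$ to order $n$ and use \eqref{Cauchy} for the remainders and for the terms with $L>L_*$ in $a_\alpha$. This yields
\[
\Big|U(\theta,T,\lambda k_0)-\sum_{|\alpha|\le n}\frac{a_\alpha}{\alpha!}(\zeta-\zeta_0)^\alpha\Big|\le C_nd^{\,n+1},
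\]
uniformly in $(\theta_0,T_0,k_0)\in\mathcal K$.

Since $\mathcal K$ is arbitrary, at every point $x$ of $\{k\ne0\}$ there is thus a polynomial $P_x$ of degree at most $n$ with $U(y)-P_x(y)=O(\|y-x\|^{n+1})$, locally uniformly in $x$. Comparing $P_x$ and $P_y$ on the ball of radius $\|y-x\|$ around $y$ gives $\partial^\alpha(P_y-P_x)(y)=O(\|y-x\|^{n+1-|\alpha|})$. So the functions $x\mapsto\partial^\alpha P_x(x)$, $|\alpha|\le n$, are continuous and are the successive derivatives of $U$. The same argument applies to $U(\cdot,\cdot,0)$. Hence $a_\alpha=k_0^{\alpha_k}\partial^\alpha U(\theta_0,T_0,k_0)$, which proves \eqref{DerBound}.
\end{proof}

\begin{remark}
For fixed $H$, the bound \eqref{DerBound} says that $U$ is real analytic in $(\nu,\eta,\rho,T)$, and jointly in $k$ for $k\ne0$. Since $\sum_n1/(n\log n)=\infty$, the Denjoy--Carleman theorem shows that $U$ is quasi-analytic in all six variables on $\{k<0\}$ and on $\{k>0\}$. Its Taylor coefficients at one point therefore determine it on the whole region containing that point. We do not know whether the logarithm in \eqref{DerBound} can be removed.
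\end{remark}

The weight $|k|^{\alpha_k}$ cannot be removed. Its presence is an effect of roughness, since the critical order in the next result exceeds $1$ exactly when $H<1/2$.

\begin{proposition}\label{PropATM}
Let $\theta\in\Theta$ with $\rho=0$, let $T,\bar k>0$ and let $1\le s<\frac{1+2H}{4H}$. Then there is no $C$ such that $|\partial_k^nU(\theta,T,k)|\le C^{n+1}n^{sn}$ for all $n\in\N$ and all $k$ near $0$. Moreover, $U(\theta,T,\cdot)$ cannot be approximated on $[-\bar k,\bar k]$ with uniform error $\eps\to0$ by polynomials of degree $O(\log^s(1/\eps))$.
\end{proposition}

\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

\section{Calibration of the rough Bergomi Model from a Single Maturity}\label{SecId}

In this section $T>0$ is fixed. The map $\theta\mapsto(w,\gamma,\rho,H)$ is then a diffeomorphism of $\Theta$, and we use the latter coordinates up to Proposition \ref{PropId}. We abbreviate $M:=M_1$, $Q:=Q_1$ and study, as $n\to\infty$,
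\[
q_n:=\E[Q^n]\qquad\text{and}\qquad\mu_n:=\E\big[\big((-2\log X_T)^+\big)^n\big]=\E\big[\big((Q-2M)^+\big)^n\big].
\]
Constants may depend on the parameters but not on $n$.

\subsection{High moments of the integrated variance}

Let $R(s,t):=\E[Y_sY_t]\in[0,1]$ and $D:=1-R$ on $[0,1]^2$. For $s<t$ and $\Delta:=t-s$, It\^o's isometry gives $\E[(Y_t-Y_s)^2]=\psi\Delta^{2H}$ with
\[
\psi=1+2H\int_0^{s/\Delta}\big(y^{H-1/2}-(1+y)^{H-1/2}\big)^2\dd y .
\]
We have $1\le\psi\le C$ and $|\partial_H\psi|\le C$, uniformly in $s,t$. Using also $y\log(1/y)\le1-y$ on $[0,1]$, we obtain
\begin{equation}\label{Cov}
2D(s,t)=(1-s^{2H})+(1-t^{2H})+\psi\Delta^{2H},\qquad\partial_HR(s,t)=\psi\Delta^{2H}\log\frac1\Delta+O(D(s,t)).
\end{equation}
The Gaussian moment formula $\E[\prod_i\sigma_{t_i}^2]=w^n\exp(\gamma^2\sum_{i<j}R(t_i,t_j))$ yields
\begin{equation}\label{Partition}
q_n=w^ne^{\gamma^2\binom n2}\mathcal Z_n(\gamma^2),\qquad\mathcal Z_n(x):=\int_{[0,1]^n}\exp\Big(-x\sum_{i<j}D(t_i,t_j)\Big)\dd t .
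\end{equation}
Let $\mathbb P_n$ be the probability measure on $[0,1]^n$ with density proportional to the integrand of $\mathcal Z_n(\gamma^2)$. It is exchangeable, and we write $\langle\cdot\rangle_n$ for its expectation.

\begin{lemma}\label{LemQ}
We have $\langle D(t_1,t_2)\rangle_n\le C/n$ and
\begin{equation}\label{Logq}
\log q_n=\frac{\gamma^2}2n^2-\frac1{2H}\,n\log n+O(n).
\end{equation}
Moreover, for large $n$,
\begin{equation}\label{DLogq}
\partial_\gamma\log q_n=\gamma n^2+O(n),\qquad cn\log n\le\partial_H\log q_n\le Cn\log n,\qquad\partial_w\log q_n=\frac nw .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x>0$. If all $t_i$ lie in $[1-n^{-1/(2H)},1]$, then $D(t_i,t_j)\le C/n$ by \eqref{Cov}. Hence $\mathcal Z_n(x)\ge e^{-Cn}n^{-n/(2H)}$. Conversely, \eqref{Cov} gives $\sum_{i<j}D(t_i,t_j)\ge\frac n4\min_i\sum_j|t_i-t_j|^{2H}$, so that
\[
\mathcal Z_n(x)\le n\Big(\int_\R e^{-xn|y|^{2H}/4}\dd y\Big)^{n-1}\le e^{Cn}n^{-n/(2H)}.
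\]
This proves \eqref{Logq}. By Jensen's inequality,
\[
\exp\Big(\frac{\gamma^2}2\binom n2\langle D(t_1,t_2)\rangle_n\Big)\le\frac{\mathcal Z_n(\gamma^2/2)}{\mathcal Z_n(\gamma^2)}\le e^{Cn},
\]
and so $\langle D(t_1,t_2)\rangle_n\le C/n$.

The formula for $\partial_w\log q_n$ is immediate, and $\partial_\gamma\log q_n=2\gamma\binom n2\langle R(t_1,t_2)\rangle_n=\gamma n^2+O(n)$. Put $y:=|t_1-t_2|^{2H}$, so that $\langle y\rangle_n\le C/n$. By \eqref{Cov},
\begin{equation}\label{DH}
\partial_H\log q_n=\gamma^2\binom n2\langle\partial_HR(t_1,t_2)\rangle_n=\frac{\gamma^2}{2H}\binom n2\Big\langle\psi\,y\log\frac1y\Big\rangle_n+O(n).
\end{equation}
The upper bound in \eqref{DLogq} follows from the concavity of $y\log(1/y)$.

For the lower bound we show that $y$ is not much smaller than $1/n$. Let $a\in(0,1)$ and $m:=\lceil(n-1)/2\rceil$. Let $E$ be the event that some set $\mathcal J\subset\{2,\dots,n\}$ of cardinality $m$ satisfies $|t_j-t_1|^{2H}\le a/n$ for all $j\in\mathcal J$. For such a set and $i\notin\mathcal J\cup\{1\}$, subadditivity of $|\cdot|^{2H}$ gives
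\[
\sum_{j\in\mathcal J}D(t_i,t_j)\ge\frac m2|t_i-t_1|^{2H}-\frac12 .
\]
Summing over $\mathcal J$ and integrating, we find
\[
\mathbb P_n(E)\le\frac{2^n\big(2(a/n)^{1/(2H)}\big)^m\big(Cn^{-1/(2H)}\big)^{n-1-m}}{\mathcal Z_n(\gamma^2)}\le C^na^{m/(2H)},
\]
with $C$ independent of $a$. Fix $a$ so small that this tends to $0$. By exchangeability, $\mathbb P_n(y\le a/n)\le1/2+o(1)$. By Markov's inequality, $\mathbb P_n(y>n^{-1/2})\to0$. So for large $n$ we have $y\log(1/y)\ge a\log n/(2n)$ with probability at least $1/3$. Inserting this in \eqref{DH} finishes the proof.
\end{proof}

\subsection{The left tail of the log-price}

The numbers $q_n$ do not depend on $\rho$. The correlation appears in an exponentially small correction, whose sign we can determine.

\begin{lemma}\label{LemMu}
Fix $(w,\gamma,H)$ and let $\partial$ be any of $\partial_w,\partial_\gamma,\partial_\rho,\partial_H$. Then, uniformly for $\rho$ in compact subsets of $(-1,1)$, all large $n$ satisfy
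\[
\text{(i)}\quad|\mu_n-q_n|+|\partial\mu_n-\partial q_n|\le e^{-cn}q_n,\qquad\qquad\text{(ii)}\quad\partial_\rho\mu_n<0 .
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_p$ be the norm of $L^p(\Q)$. The kernel $K(x):=\sqrt{2H}x^{H-1/2}\mathbf 1_{\{x>0\}}$ depends smoothly on $H$ in $L^2(0,1)$. Hence $M$ and $Q$ are continuously differentiable functions of the parameters in every $L^p(\Q)$, $p<\infty$. Moreover, $\partial\log\sigma_t$ is Gaussian with mean and variance bounded in $t$, and $\|\sigma_t\|_p\le Ce^{\gamma^2p/8}$. H\"older's inequality with $\frac1n=\frac1{n+1}+\frac1{n(n+1)}$ gives
\[
\|\partial\sigma_t\|_n\le Cne^{\gamma^2n/8},\qquad\|\partial(\sigma_t^2)\|_n\le Cne^{\gamma^2n/2}.
\]
By \eqref{Logq}, $\|Q\|_n\ge n^{-C}e^{\gamma^2n/2}$. The Burkholder--Davis--Gundy inequality, whose constant in $L^n$ is $O(n)$, now yields
\begin{equation}\label{Small}
\|\partial Q\|_n\le n^C\|Q\|_n,\qquad\|M\|_n+\|\partial M\|_n\le r_n\|Q\|_n,\qquad r_n:=n^Ce^{-3\gamma^2n/8}.
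\end{equation}
Let $P:=(Q-2M)^+$. Then $|P-Q|\le2|M|$, and therefore $|P^j-Q^j|\le2j|M|(Q+2|M|)^{j-1}$ for $j\in\N$. Also $\E[(Q+2|M|)^n]\le(1+2r_n)^nq_n\le2q_n$ for large $n$. Since
\[
\partial\mu_n-\partial q_n=n\,\E[(P^{n-1}-Q^{n-1})\,\partial Q]-2n\,\E[P^{n-1}\partial M],
\]
H\"older's inequality and \eqref{Small} bound the left-hand side of (i) by $n^Cr_nq_n$. This proves (i).

Next, $\partial_\rho M=\int_0^1\sigma\dd B-\rho(1-\rho^2)^{-1/2}\int_0^1\sigma\dd B^\perp$, and the last integral is centred given $B$. The same estimates therefore give
\begin{equation}\label{DRho}
\partial_\rho\mu_n=-2n\big(A_n+O(n^Ce^{-3\gamma^2n/4}q_n)\big),\qquad A_n:=\E\Big[Q^{n-1}\int_0^1\sigma_s\dd B_s\Big].
\end{equation}
Expand $Q^{n-1}$ as an integral over $t_1,\dots,t_{n-1}$. Under the probability measure with density proportional to $\prod_i\sigma_{t_i}^2$, the process $B$ has the deterministic drift $\gamma\sum_iK(t_i-s)$. Hence
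\[
\frac{A_n}{q_{n-1}}=\Big\langle\int_0^1\gamma\sum_iK(t_i-s)\;\E[\sigma_s]\,\exp\Big(\frac{\gamma^2}2\sum_iR(s,t_i)\Big)\dd s\Big\rangle_{n-1}.
\]
The integrand is nonnegative and $\E[\sigma_s]\ge c$. Choose $s_0<s_1<1$ such that $R\ge9/10$ on $[s_0,1]^2$. By Lemma \ref{LemQ} and \eqref{Cov}, $\mathbb P_{n-1}(t_1\le s_1)\to0$. So with probability at least $1/2$, at least nine tenths of the $t_i$ exceed $s_1$. In that case, for $s\in[s_0,s_1]$ we have $\sum_iK(t_i-s)\ge\sqrt{2H}$ and $\sum_iR(s,t_i)\ge\frac45(n-1)$. Thus $A_n\ge ce^{2\gamma^2n/5}q_{n-1}$.

Finally, $D\ge0$ and \eqref{Partition} imply $q_n\le we^{\gamma^2n}q_{n-1}$. Therefore $A_n\ge ce^{-3\gamma^2n/5}q_n$. Since $3/5<3/4$, this dominates the error term in \eqref{DRho}, and (ii) follows.
\end{proof}

\begin{proposition}\label{PropId}
Let $\theta,\theta'\in\Theta$ and $v\in\R^4$.
\begin{enumerate}
\item[(i)] If $U(\theta,T,k)=U(\theta',T,k)$ for all $k<0$, then $\theta=\theta'$.
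\item[(ii)] If $v\cdot\nabla_\theta U(\theta,T,k)=0$ for all $k<0$, then $v=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $n\ge2$ and $a\ge0$ we have $a^n=\int_0^a(n(n-1)y^{n-2}+ny^{n-1})(1-e^{y-a})\dd y$. Taking $a=(-\log X_T)^+$ gives the static replication formula
\begin{equation}\label{Replication}
\mu_n=2^n\int_{-\infty}^0\big(n(n-1)|k|^{n-2}+n|k|^{n-1}\big)\,e^{-k}U(\theta,T,k)\dd k .
\end{equation}
(i) By \eqref{Replication}, both parameters give the same $\mu_n$ for all $n\ge2$. Since $\mu_n/q_n\to1$, the expansion \eqref{Logq} shows first that $\gamma=\gamma'$ and then that $H=H'$. Now \eqref{Partition} gives $(w/w')^n\to1$, so $w=w'$. By Lemma \ref{LemMu}(ii), for large $n$ the function $\mu_n$ is strictly decreasing in the correlation between $\rho$ and $\rho'$. Hence $\rho=\rho'$.

(ii) Let $G$ and $G'$ be the random variables $M-Q/2$ for two parameters $\theta,\theta'$ in a small ball. Since $e^{-k}U(\theta,T,k)=\E[(1-e^{G-k})^+]$, for every $j\in\N$ and $k<0$ we have
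\[
e^{-k}|U(\theta,T,k)-U(\theta',T,k)|\le\|G-G'\|_2\,\Q(G\wedge G'<k)^{1/2}\le C_j\|\theta-\theta'\|(1+|k|)^{-j}.
\]
So \eqref{Replication} may be differentiated under the integral. Let $(v_w,v_\gamma,v_\rho,v_H)$ represent $v$ in the coordinates $(w,\gamma,\rho,H)$. The derivative of every $\mu_n$ in this direction vanishes, and Lemma \ref{LemMu}(i) gives
\[
v_\gamma\,\partial_\gamma\log q_n+v_H\,\partial_H\log q_n+v_w\,\partial_w\log q_n\longrightarrow0 .
\]
By \eqref{DLogq}, the three derivatives have the exact orders $n^2$, $n\log n$ and $n$. Hence $v_\gamma=v_H=v_w=0$. Lemma \ref{LemMu}(ii) then gives $v_\rho=0$.
\end{proof}

\subsection{Stability for finitely many quotes}

A \emph{panel} is a finite list of contracts $(T_i,k_i)\in(0,\infty)\times\R$, $i=1,\dots,N$. Its quote map is
\[
F:\Theta\to\R^N,\qquad F(\theta):=\big(U(\theta,T_i,k_i)\big)_{i=1,\dots,N}.
\]
We call the panel \emph{stable} on a set $\Theta_0\subset\Theta$ if there is a constant $C$ with
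\begin{equation}\label{Stable}
\|\theta-\theta'\|\le C\,\|F(\theta)-F(\theta')\|\qquad\text{for all }\theta,\theta'\in\Theta_0 .
\end{equation}
Adding contracts to a panel preserves this property.

\begin{theorem}\label{ThmStab}
Let $T>0$.
\begin{enumerate}
\item[(i)] For Lebesgue almost every $(k_1,\dots,k_9)\in(-\infty,0)^9$, the panel $(T,k_1),\dots,(T,k_9)$ is stable on every compact subset of $\Theta$. In particular, its quote map is injective on all of $\Theta$.
\item[(ii)] For every compact $\Theta_0\subset\Theta$ and every compact interval $\mathcal I\subset(-\infty,0)$ there is $N_0\in\N$ such that any $N_0$ distinct log-strikes in $\mathcal I$, with maturity $T$, form a panel that is stable on $\Theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the eight-dimensional manifold
\[
\mathcal M:=\{(\theta,v,r)\in\Theta\times\R^4\times\R:\ \|v\|=1,\ \theta+rv\in\Theta\}.
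\]
As $\Theta$ is convex, for $m=(\theta,v,r)\in\mathcal M$ and $k<0$ we can define
\[
S(m,k):=\int_0^1v\cdot\nabla_\theta U(\theta+srv,T,k)\dd s,\qquad\text{so that}\qquad rS(m,k)=U(\theta+rv,T,k)-U(\theta,T,k).
\]
By Theorem \ref{ThmReg}, $S$ is smooth and $S(m,\cdot)$ is real analytic on $(-\infty,0)$. It does not vanish identically, by Proposition \ref{PropId}(i) if $r\ne0$ and by Proposition \ref{PropId}(ii) if $r=0$. So all its zeros have finite order.

For compact $\Theta_0\subset\Theta$, the set $\mathcal M_0$ of all $m$ with $\theta,\theta+rv\in\Theta_0$ is compact. Suppose that the functions $S(\cdot,k_1),\dots,S(\cdot,k_N)$ have no common zero in $\mathcal M_0$. Then $\sum_iS(\cdot,k_i)^2$ has a positive minimum there, which gives \eqref{Stable}. It remains to exclude common zeros.

(i) If $S(m,k_i)=0$ for $i=1,\dots,9$, then for some $j\in\N_0^9$ the point $(m,k_1,\dots,k_9)$ lies in
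\[
\mathcal M_j:=\big\{(m,k_1,\dots,k_9):\ \partial_k^{j_i}S(m,k_i)=0\ne\partial_k^{j_i+1}S(m,k_i)\ \text{ for }i=1,\dots,9\big\}.
\]
By the implicit function theorem, $\mathcal M_j$ is locally a smooth graph over $\mathcal M$ and so has dimension eight. Its projection to the nine strike coordinates is therefore a null set. There are only countably many $j$, and (i) follows.

(ii) Every point of $\mathcal M_0\times\mathcal I$ has a neighbourhood $\mathcal O\times\mathcal I'$, with $\mathcal I'$ an interval, on which some derivative $\partial_k^jS$ does not vanish. By Rolle's theorem, $S(m,\cdot)$ has at most $j$ zeros in $\mathcal I'$ for all $m\in\mathcal O$. A finite cover bounds the number of zeros of $S(m,\cdot)$ in $\mathcal I$ uniformly in $m\in\mathcal M_0$. Any larger integer can serve as $N_0$.
\end{proof}

\begin{remark}
Theorem \ref{ThmStab} also holds for quotes in implied volatility, since for a fixed contract the Black--Scholes price is a Lipschitz function of the volatility. The constant in \eqref{Stable} comes from a compactness argument and may be large. We do not claim that a single maturity gives a well-conditioned problem at the level of market bid-ask spreads.
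\end{remark}

\section{Deep Calibration of the rough Bergomi Model at an Exponential Rate}\label{SecDNN}

All DNNs below have the ReLU activation function, and their size is the number of non-zero weights, see Appendix \ref{AppDNN}. Let $\Theta_0\subset\Theta$ be a product of non-degenerate compact intervals. For $\eps\in(0,1/2)$ we write $\ell:=\log(1/\eps)$.

\subsection{DNN approximation of the pricing function}

\begin{lemma}\label{LemDNN}
Let $m\in\N$ and $A\ge1$. Suppose that $f\in C^\infty([-1,1]^m)$ satisfies
\[
\|\partial_i^nf\|_\infty\le A^{n+1}\,n!\,\log^n(e+n)\qquad\text{for all }n\in\N_0,\ i=1,\dots,m .
\]
Then for every $\eps\in(0,1/2)$ there is a DNN $\Phi$ with $\|f-\Phi\|_\infty\le\eps$ on $[-1,1]^m$, $\size(\Phi)\le C\ell^{m+2}$ and $\depth(\Phi)\le C\ell^2$. The constant $C$ depends only on $m$ and $A$.
\end{lemma}

\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

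\begin{theorem}\label{ThmPrice}
Let $0<\underline T<\overline T$, $\bar k>0$ and $\mathcal K:=\Theta_0\times[\underline T,\overline T]\times[-\bar k,\bar k]$. There is a constant $\mathfrak C$ and, for every $\eps\in(0,1/2)$, a DNN $U_\eps:\R^6\to\R$ such that
\begin{enumerate}
\item[(i)] $\size(U_\eps)\le\mathfrak C\log^9(1/\eps)$,
\item[(ii)] $|U(\theta,T,k)-U_\eps(\theta,T,k)|\le\eps$ for all $(\theta,T,k)\in\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a_j:=2^{-j}\bar k$ and choose $j_*\le C\ell$ with $e^{\bar k}a_{j_*}\le\eps/2$. Let $\pi$ be the projection of $\R$ onto $[-a_{j_*},a_{j_*}]$, and let $\pi_j^\pm$ be the projection onto $\pm[a_{j+1},a_j]$. Suppressing $(\theta,T)$, for $|k|\le\bar k$ we have the telescoping identity
\[
U(k)=U(\pi(k))+\sum_\pm\sum_{j=0}^{j_*-1}\Big(U(\pi_j^\pm(k))-U(\pm a_{j+1})\Big).
\]
The function $U$ is $e^{\bar k}$-Lipschitz in $k$, so replacing $U(\pi(k))$ by $U(0)$ costs at most $\eps/2$.

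On $\pm[a_{j+1},a_j]$, the value of $|k|$ is at least the length of the interval. Map $\Theta_0\times[\underline T,\overline T]\times(\pm[a_{j+1},a_j])$ affinely onto $[-1,1]^6$. By \eqref{DerBound}, the function $U$ then satisfies the hypothesis of Lemma \ref{LemDNN} with a constant $A$ that does not depend on $j$. The same holds for the terms with fixed log-strike $0$ or $\pm a_{j+1}$. The projections are DNNs of bounded size. Hence each of the $4j_*+1$ terms can be approximated up to $\eps/(8j_*+2)$ by a DNN of size $C\ell^8$ and depth $C\ell^2$. Their signed sum is the required network.
\end{proof}

\begin{remark}
The constant $\mathfrak C$ depends on $\mathcal K$, but the exponent $9$ does not. Polynomials do not have this property. By Proposition \ref{PropATM}, for $\rho=0$ and $H<1/34$ not even a single smile can be approximated with degree $O(\log^9(1/\eps))$.
\end{remark}

\subsection{DNN approximation of the calibration map}

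\begin{assumption}\label{AssPanel}
We are given a panel of $N$ contracts that is stable on a neighbourhood of $\Theta_0$.
\end{assumption}

By Theorem \ref{ThmStab}, this holds as soon as one maturity of the panel carries nine generic out-of-the-money puts. The other contracts are arbitrary. Part (i) of the next theorem concerns the two-step method, and part (ii) the direct method.

\begin{theorem}\label{ThmInv}
Suppose Assumption \ref{AssPanel} holds. There is a constant $\mathfrak C$ such that the following is true for every $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(i)] There is a DNN $F_\eps:\R^4\to\R^N$ with $\size(F_\eps)\le\mathfrak C\log^6(1/\eps)$ and $\|F_\eps-F\|\le\eps$ on $\Theta_0$. If $y\in\R^N$ and $\hat\theta\in\Theta_0$ minimises $\|F_\eps(\cdot)-y\|$ over $\Theta_0$ up to an error $\eps$, then
\[
\|\hat\theta-\theta\|\le\mathfrak C\big(\|y-F(\theta)\|+\eps\big)\qquad\text{for all }\theta\in\Theta_0 .
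\]
\item[(ii)] There is a DNN $\Xi_\eps:\R^N\to\Theta_0$ with $\size(\Xi_\eps)\le\mathfrak C\log^7(1/\eps)$ and
\begin{equation}\label{InvBound}
\|\Xi_\eps(y)-\theta\|\le\mathfrak C\,\|y-F(\theta)\|+\eps\qquad\text{for all }y\in\R^N,\ \theta\in\Theta_0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The network $F_\eps$ is provided by Theorem \ref{ThmReg} and Lemma \ref{LemDNN} with $m=4$. The triangle inequality gives $\|F(\hat\theta)-F(\theta)\|\le2\|y-F(\theta)\|+3\eps$, and we conclude with \eqref{Stable}.

(ii) \textit{Step One: a fixed approximate inverse.} The map $F$ is smooth, and by \eqref{Stable} it is an embedding of an open neighbourhood of $\Theta_0$. We extend its inverse to a tubular neighbourhood of the image and multiply by a cutoff function. This gives $G\in C_c^\infty(\R^N;\R^4)$ with $G\circ F=\mathrm{id}$ on $\Theta_0$.

Let $\tilde G$ be the piecewise affine interpolant of $G$ on the standard triangulation of a cubic grid. The Lipschitz constant of $G-\tilde G$ tends to zero with the mesh size. We fix a mesh size for which
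\[
E:=\mathrm{id}-\tilde G\circ F=(G-\tilde G)\circ F
\]
is $\frac12$-Lipschitz on $\Theta_0$. The function $\tilde G$ is continuous and has finitely many affine pieces. It is therefore a DNN, and it does not depend on $\eps$.

\textit{Step Two: iteration.} Let $\Pi$ be the projection onto the box $\Theta_0$, which is a $1$-Lipschitz DNN. For $\eps'\in(0,1/2)$ and a fixed $\theta^0\in\Theta_0$ define
\[
\theta^{j+1}:=\Pi\big(\theta^j-\tilde G(F_{\eps'}(\theta^j))+\tilde G(y)\big).
\]
For any $\theta\in\Theta_0$, the argument of $\Pi$ equals
\[
\theta+\big(E(\theta^j)-E(\theta)\big)+\big(\tilde G(F(\theta^j))-\tilde G(F_{\eps'}(\theta^j))\big)+\big(\tilde G(y)-\tilde G(F(\theta))\big).
\]
Hence $\|\theta^{j+1}-\theta\|\le\frac12\|\theta^j-\theta\|+\Lip(\tilde G)(\eps'+\|y-F(\theta)\|)$. By induction,
\[
\|\theta^j-\theta\|\le2^{-j}\operatorname{diam}(\Theta_0)+2\Lip(\tilde G)\big(\eps'+\|y-F(\theta)\|\big).
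\]
So $\Xi_\eps(y):=\theta^j$ satisfies \eqref{InvBound} for $\eps'=c\eps$ and some $j\le C\ell$. Each step $(\theta^j,y)\mapsto(\theta^{j+1},y)$ is a DNN of size at most $C\ell^6$. Their composition has size at most $C\ell^7$.
\end{proof}

\begin{remark}
No assumption is made on $y$ in \eqref{InvBound}. Taking for $\theta$ a best fit to $y$ shows that
\[
\|F(\Xi_\eps(y))-y\|\le C\Big(\min_{\theta\in\Theta_0}\|F(\theta)-y\|+\eps\Big).
\]
Thus, for arbitrary market data, one evaluation of $\Xi_\eps$ attains the global least squares residual up to a constant factor and an error of order $\eps$. Like the results of \cite{BGW}, Theorems \ref{ThmPrice} and \ref{ThmInv} concern the existence of networks and make no claim about training. The boundary cases $|\rho|=1$ and $H\to0$ are not covered.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AS} G.~S. Alberti and M.~Santacesaria. Infinite-dimensional inverse problems with finite measurements. \emph{Arch. Ration. Mech. Anal.} 243 (2022).

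\bibitem{ABSV} E.~Al\`os, \`O.~Bur\'es, R.~de Santiago and J.~Vives. Volatility modeling with rough paths: a signature-based alternative to classical expansions. arXiv:2507.23392 (2025).

\bibitem{ALV} E.~Al\`os, J.~A. Le\'on and J.~Vives. On the short-time behavior of the implied volatility for jump-diffusion models with stochastic volatility. \emph{Finance Stoch.} 11 (2007).

\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR} (2018).

\bibitem{BFG} C.~Bayer, P.~Friz and J.~Gatheral. Pricing under rough volatility. \emph{Quant. Finance} 16 (2016).

\bibitem{BHMST} C.~Bayer, B.~Horvath, A.~Muguruza, B.~Stemper and M.~Tomas. On deep calibration of (rough) stochastic volatility models. arXiv:1908.08806 (2019).

\bibitem{BGW} F.~Biagini, L.~Gonon and N.~Walter. Approximation rates for deep calibration of (rough) stochastic volatility models. arXiv:2309.14784 (2023).

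\bibitem{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30 (1975).

\bibitem{Follmer} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lect. Notes Control Inf. Sci. 69, Springer (1985).

\bibitem{Fukasawa} M.~Fukasawa. Short-time at-the-money skew and rough fractional volatility. \emph{Quant. Finance} 17 (2017).

\bibitem{GGMM} M.~Ga\ss, K.~Glau, M.~Mahlstedt and M.~Mair. Chebyshev interpolation for parametric option pricing. \emph{Finance Stoch.} 22 (2018).

\bibitem{Gassiat} P.~Gassiat. On the martingale property in the rough Bergomi model. \emph{Electron. Commun. Probab.} 24 (2019).

\bibitem{GS} L.~Gonon and C.~Schwab. Deep ReLU network expression rates for option prices in high-dimensional, exponential L\'evy models. \emph{Finance Stoch.} 25 (2021).

\bibitem{Hernandez} A.~Hernandez. Model calibration with neural networks. \emph{Risk} (2017).

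\bibitem{HMT} B.~Horvath, A.~Muguruza and M.~Tomas. Deep learning volatility. \emph{Quant. Finance} 21 (2021).

\bibitem{KNP} A.~P. Kwossek, A.~Neuenkirch and D.~J. Pr\"omel. Stochastic differential equations driven by fractional Brownian motion: dependence on the Hurst parameter. arXiv:2504.04860 (2025).

\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{LP} A.~F. Lerma Pineda and P.~C. Petersen. Deep neural networks can stably solve high-dimensional, noisy, non-linear inverse problems. arXiv:2206.00934 (2022).

\bibitem{Lewis} A.~L. Lewis. A simple option formula for general jump-diffusion and other exponential L\'evy processes. Working paper (2001).

\bibitem{OPS} J.~A.~A. Opschoor, P.~C. Petersen and C.~Schwab. Deep ReLU networks and high-order finite element methods. \emph{Anal. Appl.} 18 (2020).

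\bibitem{OSZ} J.~A.~A. Opschoor, C.~Schwab and J.~Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.} 55 (2022).

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press (1995).

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. 3rd ed., Springer (1999).

\bibitem{Sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12 (2002).

\bibitem{Trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM (2013).

\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.} 94 (2017).

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Deep neural networks}\label{AppDNN}

A DNN is a finite composition of affine maps, with the function $\varrho(x)=\max(x,0)$ applied to each coordinate between consecutive maps. Its depth is the number of affine maps. Its size is the total number of their non-zero matrix and bias entries. We use the following standard facts.

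\begin{enumerate}
\item[(a)] Since $x=\varrho(x)-\varrho(-x)$, a value can be carried through a layer at bounded cost. For the same reason, a composition of any number of DNNs is a DNN whose size is at most four times the sum of their sizes. Sizes add when networks of equal depth are run in parallel.
\item[(b)] The projection onto $[a,b]$ is the DNN $x\mapsto a+\varrho(x-a)-\varrho(x-b)$.
\item[(c)] Every continuous piecewise affine function on $\R^N$ with finitely many pieces is a DNN \cite[Theorem 2.1]{ABMM}.
\item[(d)] For $\eps'\in(0,1/2)$ there is a DNN of size and depth $O(\log(1/\eps'))$ that approximates $(x,y)\mapsto xy$ on $[-1,1]^2$ with uniform error $\eps'$ \cite[Proposition 3]{Yarotsky}.
\end{enumerate}

\subsection{Proofs of Sections \ref{SecReg} and \ref{SecDNN}}\label{AppProofs}

\begin{proof}[Proof of Proposition \ref{PropATM}]
For $\rho=0$ we have $\E[X_T^{1/2+i\xi}]=\phi(\xi):=\E[e^{-(\xi^2+1/4)Q_1/2}]>0$. By \eqref{LewisFormula},
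\[
G(k):=e^{-k/2}\big(e^k-U(\theta,T,k)\big)=\frac1{2\pi}\int_\R e^{-i\xi k}\frac{\phi(\xi)}{\xi^2+1/4}\dd\xi .
\]
We bound $\phi$ from below. For $x\in(0,1)$ let
\[
h(r):=-\frac{\log(1/x)}{\gamma\sqrt{2H}}\,\max(r,x)^{-H-1/2}.
\]
Then $\|h\|_{L^2(0,1)}^2\le Cx^{-2H}\log^2x$. Adding the drift $h$ to $B$ multiplies $\sigma_t^2$ by
\[
\exp\Big(\gamma\sqrt{2H}\int_0^t(t-r)^{H-1/2}h(r)\dd r\Big).
\]
This factor is at most $1$ for all $t$, and at most $x$ for $t\ge x$. So the shifted $Q_1$ has mean at most $2wx$. The Cameron--Martin formula and Jensen's inequality give
\[
\phi(\xi)\ge\exp\big(-(\xi^2+\tfrac14)wx-Cx^{-2H}\log^2x\big).
\]
Take $x=\xi^{-2/(1+2H)}$ and fix $s'$ with $s<s'<\frac{1+2H}{4H}$. We obtain $\phi(\xi)\ge\exp(-C\xi^{1/s'})$ for $\xi\ge2$.

Suppose that $U$ satisfies the stated derivative bounds near $0$. By Leibniz' rule, so does $G$. As $G$ is the Fourier transform of a finite positive measure and is smooth near $0$, its even derivatives at $0$ are, up to sign, the moments of that measure. Restricting the integral to $[n^{s'},n^{s'}+1]$ gives $|G^{(2n)}(0)|\ge c^nn^{2ns'}$ for large $n$. This contradicts $s<s'$.

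Finally, suppose that there are polynomials $p_j$ of degree $O(j^s)$ with uniform error $e^{-j}$ on $[-\bar k,\bar k]$. A polynomial of degree $d$ bounded by $1$ on this interval is bounded by $e^{Cd|\Im z|}$ for $|z|\le3\bar k/4$, by the Bernstein--Walsh inequality. Cauchy's estimate on discs of radius $\bar kn/(4d)$, for $1\le n\le d$, then bounds its $n$-th derivative on $[-\bar k/2,\bar k/2]$ by $(Cd)^n$. Applying this to $p_1$ and to the differences $p_{j+1}-p_j$ yields $|\partial_k^nU|\le C\sum_j(Cj^s)^ne^{-j}\le C^{n+1}n^{sn}$ near $0$. We have just shown that this is impossible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemDNN}]
Let $\mathsf T_j$ be the Chebyshev polynomials and expand $f(x)=\sum_{\mathbf j\in\N_0^m}c_{\mathbf j}\prod_i\mathsf T_{j_i}(x_i)$. By \cite[Theorem 7.1]{Trefethen}, the $j$-th Chebyshev coefficient of a smooth function $g$ on $[-1,1]$ is at most $2(2/j)^n\|g^{(n)}\|_\infty$ in modulus, for $1\le n\le j/2$. We apply this in a direction in which $j:=\max_ij_i$ is attained and integrate out the other variables. This gives
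\[
|c_{\mathbf j}|\le C\big(2An\log(e+n)/j\big)^n .
\]
Take $n=\lfloor j/(2eA\log(e+j))\rfloor$, and use $|c_{\mathbf j}|\le C$ if this is zero. Then $|c_{\mathbf j}|\le C\exp(-cj/\log(e+j))$. Hence $\sum_{\mathbf j}|c_{\mathbf j}|\le C$, and truncating the series at degree $d:=\lceil C\ell\log(e+\ell)\rceil$ in each variable costs at most $\eps/2$.

We compute $\mathsf T_0(x_i),\dots,\mathsf T_d(x_i)$ in $\lceil\log_2d\rceil$ rounds, using $\mathsf T_{j+l}=2\mathsf T_j\mathsf T_l-\mathsf T_{|j-l|}$ with $|j-l|\le1$. Each product is replaced by the network from (d) with accuracy $\eps'$, and each result is projected onto $[-1,1]$. The maximal error $e_r$ after $r$ rounds satisfies $e_0=0$ and $e_{r+1}\le4e_r+2\eps'$. So all errors are at most $Cd^2\eps'$. We form the $(d+1)^m$ tensor products with the same networks and sum them with the weights $c_{\mathbf j}$.

For $\eps'=c\eps/d^2$ the total error is at most $\eps$, and $\log(1/\eps')\le C\ell$. The resulting DNN has size at most $Cd^m\ell\log d\le C\ell^{m+2}$ and depth at most $C\ell\log d\le C\ell^2$.
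\end{proof}

\end{document}
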